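\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rX}{\mathrm{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\df}{\operatorname{def}}

\title{The Smoothness Threshold for Controllability of\\
Linear Ensemble Systems over\\ Multi-dimensional Parameterization Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a continuous linear ensemble system $(A,B)$ with $m$ inputs over a compact subset of $\R^d$, $d\ge2$, with nonempty interior. Chen proved that real-analyticity rules out $\rL^p$-controllability for $2\le p\le\infty$. We show that $\max\{1,m-1\}$ continuous derivatives on some open set already rule it out, for all $1\le p\le\infty$. If $d\ge3$, or $m=1$, or the system is real with odd state dimension, it is enough that $A$ be Lipschitz on some open set. Matching examples then determine, for all dimensions and all $p$, exactly which classes $\rC^{k,\alpha}$ contain an $\rL^p$-controllable system.
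\end{abstract}

\section{Introduction and Main Result}
In ensemble control, one input signal has to steer a whole continuum of systems, such as the spins in an inhomogeneous sample~\cite{LK}. For linear systems, the feasibility of this task depends strongly on the number of parameters that index the continuum. This paper concerns two or more parameters. We determine how smooth the dependence on the parameters can be if the ensemble is to be controllable.

\subsection{Known obstructions}
Over an interval, there are many controllable linear ensembles, and criteria are given in~\cite{HS,LZT,DS}. With more parameters, the results are mostly negative. Sch\"onlein and Helmke~\cite{SH} showed, under mild assumptions, that uniform controllability allows at most two parameters, and that with two parameters it excludes a real branch of eigenvalues. Dirr and Sch\"onlein~\cite{DS} excluded uniform controllability with two parameters and one input. Obstructions to uniform controllability are also studied in~\cite{DLJ}.

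Our starting point is the theorem of Chen~\cite{Chen}, which allows any number of states and inputs. It says that a linear ensemble with $d\ge2$ parameters is not $\rL^p$-controllable for any $2\le p\le\infty$ if its coefficients are real-analytic at an interior point. The proof builds a function orthogonal to the controllable subspace out of convergent Laurent series, so it uses analyticity in an essential way.

\subsection{The problem of regularity}
To see the role of regularity, take a compact set $\Sigma\subset\C$ with nonempty interior and the system
\begin{equation}\label{eq:example}
\dot x(t,\sigma)=\sigma x(t,\sigma)+u_1(t)+g(\sigma)u_2(t),\qquad \sigma\in\Sigma.
\end{equation}
It is uniformly controllable exactly when the functions $P_1+gP_2$, with $P_1,P_2$ complex polynomials, are dense among the continuous functions. Such modules have their own literature in approximation theory; see, for example,~\cite{TW,Car,Tho}. Two results of Yang are the closest to ours. By~\cite{Yang95}, density fails if $g$ is $\rC^1$ near an interior point. By~\cite{Yang23}, density holds for a suitable continuous $g$. An older relative of the second result is Bram's theorem~\cite{Bram} that multiplication by $\sigma$ has a cyclic vector in $\rL^2(\Sigma)$.

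Thus Chen's theorem needs some regularity hypothesis, and the problem is to find the right one for general $(A,B)$ and general $p$. It turns out that for $d=2$ no fixed number of derivatives is enough: each additional input raises the threshold by exactly one derivative.

\subsection{Main results}
Throughout, $\Sigma\subset\R^d$ is compact with nonempty interior, $d\ge2$, and $\F$ is $\R$ or $\C$. A \emph{pair} $(A,B)$ consists of continuous maps $A:\Sigma\to\F^{n\times n}$ and $B:\Sigma\to\F^{n\times m}$. It defines the system
\begin{equation}\label{eq:model}
\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad\sigma\in\Sigma,
\end{equation}
with locally integrable inputs $u(t)\in\F^m$. Put $\rX^p_\F:=\rL^p(\Sigma,\F^n)$ for $1\le p<\infty$, and $\rX^\infty_\F:=\rC^0(\Sigma,\F^n)$.

\begin{definition}
The pair $(A,B)$ is {\bf $\rL^p$-controllable} if, for each initial profile $x(0,\cdot)\in\rX^p_\F$, the profiles $x(T,\cdot)$ reachable at times $T>0$ are dense in $\rX^p_\F$. For $p=\infty$ we also say {\bf uniformly controllable}. The {\bf controllable subspace} $\cL^p_\F(A,B)$ is the closed $\F$-linear span in $\rX^p_\F$ of the columns of $A^kB$, $k\ge0$.
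\end{definition}

We use Triggiani's criterion~\cite{Tri} (see also~\cite[Lemma 1]{Chen}): the pair is $\rL^p$-controllable if and only if $\cL^p_\F(A,B)=\rX^p_\F$. The threshold depends on the dimensions through the following distinction.

\begin{definition}
The {\bf type} of~\eqref{eq:model} is $(\F,d,n,m)$. It is {\bf flexible} if $d=2$, $m\ge2$, and either $\F=\C$ or $n$ is even. Otherwise it is {\bf rigid}.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $U\subset\Sigma$ be a nonempty open subset of $\R^d$, $d\ge2$. Suppose that the pair $(A,B)$ satisfies one of these conditions:
\begin{enumerate}
\item Its type is flexible, and $A$ and $B$ are $\rC^{m-1}$ on $U$.
\item Its type is rigid, and $A$ is Lipschitz on $U$.
\end{enumerate}
Then, for every $1\le p\le\infty$, the subspace $\cL^p_\F(A,B)$ has infinite codimension in $\rX^p_\F$. In particular, $(A,B)$ is not $\rL^p$-controllable.
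\end{theorem}

The theorem applies to every pair that is $\rC^{\max\{1,m-1\}}$ on some nonempty open set, so it contains the main theorem of~\cite{Chen}. Item~2 asks nothing of $B$ beyond continuity. Both items are sharp. In item~1, even the continuity of the last derivative cannot be dropped.

\begin{theorem}\label{thm:sharp}
Let $\Sigma\subset\R^d$, $d\ge2$, be any compact set with nonempty interior.
\begin{enumerate}
\item Every flexible type admits a pair that is $\rL^p$-controllable for all $1\le p\le\infty$, with $A$ affine and with $B$ differentiable $m-1$ times, with bounded derivatives, everywhere on a neighborhood of $\Sigma$.
\item Every type admits a pair that is $\rL^p$-controllable for all $1\le p<\infty$, with $B$ constant and with $A$ H\"older continuous of every exponent $\alpha<1$ on a neighborhood of $\Sigma$.
\end{enumerate}
\end{theorem}

For an integer $k\ge0$ and $0\le\alpha\le1$, a pair is \emph{of class $\rC^{k,\alpha}$} if it extends to a $\rC^k$ map near $\Sigma$ whose $k$th derivatives are locally $\alpha$-H\"older. Here $\rC^{k,0}$ means $\rC^k$. The two theorems, together with the topological obstruction in Subsection~\ref{ssec:uniform}, settle the existence question in all these classes.

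\begin{corollary}\label{cor:class}
Fix $\Sigma$ as above, a type, and $1\le p\le\infty$. There is an $\rL^p$-controllable pair of this type and of class $\rC^{k,\alpha}$ if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] the type is flexible and $k\le m-2$;
\item[(b)] $p<\infty$, $k=0$, and $\alpha<1$.
\end{enumerate}
\end{corollary}

For example, over a disk, the least number of inputs of a uniformly controllable $\rC^k$ ensemble is exactly $k+2$.

The overlap with the earlier work described above is as follows. For system~\eqref{eq:example} and $p=\infty$, uncontrollability in Theorem~\ref{thm:main} follows from~\cite{Yang95}. The existence of a uniformly controllable scalar system with two inputs and merely continuous $B$ follows from~\cite{Yang23}. The case of Corollary~\ref{cor:class} with $p=\infty$ and a rigid type is essentially due to~\cite{SH,DS}. Our proofs do not use these results.

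\subsection{Organization of the paper}
We keep the plan of~\cite{Chen}, which reduces the problem to scalar normal forms, and replace the steps that need analyticity. Section~\ref{sec:prelim} collects facts about the codimension of the controllable subspace. Section~\ref{sec:normal} treats normal forms by an interior estimate. Section~\ref{sec:reduction} carries out the reductions at low regularity and proves Theorem~\ref{thm:main}. Section~\ref{sec:examples} proves Theorem~\ref{thm:sharp} and Corollary~\ref{cor:class}.

\subsection{Notations}
We identify $\R^2$ with $\C$, write $\partial$ and $\bar\partial$ for the Wirtinger derivatives, and put $\omega(z):=z$. The open disk with center $z$ and radius $R$ is $D(z,R)$. Vectors carry the Euclidean norm. Integrals and the abbreviation ``a.e.'' refer to Lebesgue measure unless another measure is named. For a complex-valued function $a$ on a subset of $\R^d$, $\mathrm Da$ is its real $2\times d$ Jacobian matrix. Scalar pairs ($n=1$) are written $(a,b)$, with $b=[b_1,\dots,b_m]$. Their controllable subspace is the closure of the set of functions $bP(a)$, where $P$ is a column of $m$ polynomials.

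\section{Preliminary Results}\label{sec:prelim}

\subsection{Real and complex ensembles}
Define the \emph{defect} $\df_p(A,B)\in\{0,1,\dots,\infty\}$ as the codimension of $\cL^p_\F(A,B)$ in $\rX^p_\F$. For a real pair, taking real and imaginary parts gives
\[
\cL^p_\C(A,B)=\cL^p_\R(A,B)+\ri\,\cL^p_\R(A,B).
\]
Hence its defect is the same over both fields. We therefore work over $\C$ and omit the subscript, unless stated otherwise.

\subsection{Comparison of defects}

\begin{lemma}\label{lem:compare}
Let $1\le q\le p\le\infty$.
\begin{enumerate}
\item If $K\subset\Sigma$ is compact with nonempty interior, then $\df_q(A|_K,B|_K)\le\df_p(A,B)$.
\item Let $a:\Sigma\to\C$ and $v:\Sigma\to\C^{1\times n}\setminus\{0\}$ be continuous, with $vA=av$. Then $\df_p(a,vB)\le\df_p(A,B)$.
\item If $\Sigma'\subset\R^d$ and $\varphi:\Sigma'\to\Sigma$ is a bi-Lipschitz bijection, then $\df_p(A\circ\varphi,B\circ\varphi)\le\df_p(A,B)$.
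\end{enumerate}
\end{lemma}

\begin{proof}
Consider the operators $f\mapsto f|_K$, $f\mapsto vf$, and $f\mapsto f\circ\varphi$, respectively. Each is bounded, has dense range, and sends the columns of $A^kB$ to the corresponding columns for the new pair. So it induces a map with dense range between the quotients by the controllable subspaces. If the first quotient is finite-dimensional, this map is onto.
\end{proof}

\begin{lemma}\label{lem:continuous}
Let $(a,b)$ be a scalar pair. Suppose that there is a nonempty open set $V\subset\Sigma$ on which every element of $\cL^1(a,b)$ agrees a.e.\ with a continuous function. Then $\df_1(a,b)=\infty$.
\end{lemma}

\begin{proof}
Take infinitely many disjoint closed balls in $V$. No nontrivial finite linear combination of their indicator functions agrees a.e.\ on $V$ with a continuous function. These functions are thus independent modulo $\cL^1(a,b)$.
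\end{proof}

\section{Normal Forms}\label{sec:normal}
Following~\cite{Chen}, but without requiring analyticity, we call a scalar pair $(\omega,b)$ over a closed disk $\Delta\subset\C$ a \emph{normal form}. This section describes its controllable subspace locally.

\begin{theorem}\label{thm:normal}
Let $b:\Delta\to\C^{1\times m}$ be continuous, and $\rC^{m-1}$ in the interior of $\Delta$. There is an open disk $D\subset\Delta$ such that every $f\in\cL^1(\omega,b)$ agrees a.e.\ on $D$ with $bh$ for some holomorphic $h:D\to\C^m$. Consequently, $\df_1(\omega,b)=\infty$.
\end{theorem}

\emph{Outline of proof.} The difficulty is that a sequence $bP_k$ may converge while the polynomials $P_k$ blow up, because the $m$ terms cancel. We first discard the entries of $b$ that are holomorphic combinations of the others. For the $r$ remaining entries, Taylor's formula shows that at small scales $bh$ is close to a polynomial of degree less than $r$ in $\bar z$ with holomorphic coefficients. Cancellation in such a polynomial is limited, and the Taylor remainder is just small enough to be absorbed.

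\subsection{Removing redundant inputs}
For $\rC^{r-1}$ functions $f_1,\dots,f_r$, let $W(f_1,\dots,f_r)$ be the $r\times r$ matrix with entries $\bar\partial^jf_i/j!$. Its rows are indexed by $j=0,\dots,r-1$ and its columns by $i$. The next proof is the classical Wronskian argument, with $\bar\partial$ in place of the ordinary derivative.

\begin{proposition}\label{prop:wronskian}
Let $b$ be as in Theorem~\ref{thm:normal} and not identically zero. After a reordering of its entries, there are $1\le r\le m$ and a nonempty open set $V\subset\Delta$ on which $W(b_1,\dots,b_r)$ is invertible and each $b_i$ is a combination of $b_1,\dots,b_r$ with holomorphic coefficients.
\end{proposition}

\begin{proof}
Let $r$ be the largest number for which the matrix $W$ of some $r$ entries of $b$ is invertible at some interior point. Call these entries $b_1,\dots,b_r$, and let $V$ be the set of interior points where their matrix is invertible. If $r=m$, we are done. Otherwise fix $i>r$, and define $c_1,\dots,c_r$ on $V$ by
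\begin{equation}\label{eq:relation}
\bar\partial^jb_i=\sum_{\ell=1}^rc_\ell\,\bar\partial^jb_\ell,\qquad j=0,\dots,r-1.
\end{equation}
Since $r-1\le m-2$, Cramer's rule shows that the $c_\ell$ are $\rC^1$. The matrix $W(b_1,\dots,b_r,b_i)$ is singular, and its first $r$ columns are independent. Its last column is therefore a combination of them, necessarily with the coefficients $c_\ell$. So~\eqref{eq:relation} also holds for $j=r$. Applying $\bar\partial$ to equation $j$ and subtracting equation $j+1$ gives
\[
\sum_{\ell=1}^r(\bar\partial c_\ell)\,\bar\partial^jb_\ell=0,\qquad j=0,\dots,r-1.
\]
Hence $\bar\partial c_\ell=0$ on $V$ for all $\ell$.
\end{proof}

\subsection{An inequality for polyanalytic functions}

\begin{lemma}\label{lem:poly}
For each $r\ge1$ there is a constant $C_r$ with the following property. If $q_0,\dots,q_{r-1}$ are holomorphic near $\overline{D(0,\rho)}$ and $F(\zeta)=\sum_{j=0}^{r-1}\bar\zeta^jq_j(\zeta)$, then
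\[
|q_j(0)|\le C_r\,\rho^{-j-2}\int_{D(0,\rho)}|F|,\qquad j=0,\dots,r-1.
\]
\end{lemma}

\begin{proof}
By scaling, we may take $\rho=1$. Write $q_\ell(\zeta)=\sum_kq_{\ell,k}\zeta^k$. For $0<t\le1$, the mean of $\zeta^jF(\zeta)$ over the circle $|\zeta|=t$ equals
\[
\mu_j(t)=\sum_{\ell=j}^{r-1}q_{\ell,\ell-j}\,t^{2\ell}.
\]
This polynomial has degree at most $2r-2$, and its coefficient of $t^{2j}$ is $q_j(0)$. Moreover,
\[
\int_0^1|\mu_j(t)|\,t\,\rd t\le\frac1{2\pi}\int_{D(0,1)}|F|.
\]
The left side is a norm on the finite-dimensional space of polynomials of degree at most $2r-2$. It therefore bounds each coefficient, up to a factor depending only on $r$.
\end{proof}

\subsection{The interior estimate}
We now freeze coefficients and absorb the error in a norm weighted by the distance to the boundary. This device is borrowed from the proof of the interior Schauder estimates~\cite[Ch.~6]{GT}.

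\begin{proposition}\label{prop:estimate}
Let $\beta=[b_1,\dots,b_r]$ be $\rC^{r-1}$ near $z_0$, and let $W:=W(b_1,\dots,b_r)$ be invertible at $z_0$. For all sufficiently small $R>0$ there is a constant $C$ such that, with $D:=D(z_0,R)$,
\begin{equation}\label{eq:estimate}
\sup_{z\in D}\,(R-|z-z_0|)^{r+1}|h(z)|\le C\,\|\beta h\|_{\rL^1(D)}
\end{equation}
for every $\C^r$-valued function $h$ holomorphic near $\overline D$.
\end{proposition}

\begin{proof}
Take $R\le1$ so small that $\overline D$ lies in a fixed neighborhood of $z_0$ on which $\beta$ is $\rC^{r-1}$ and $W^{-1}$ is bounded. For $z,z+\zeta\in D$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\beta(z+\zeta)=\sum_{j+\ell\le r-1}\frac{\partial^\ell\bar\partial^j\beta(z)}{j!\,\ell!}\,\zeta^\ell\bar\zeta^j+e(z,\zeta),
\qquad|e(z,\zeta)|\le\eta(R)\,|\zeta|^{r-1}.
\end{equation}
Here $\eta(R)\to0$ as $R\to0$, because the derivatives of order $r-1$ are continuous.

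Let $M$ be the left side of~\eqref{eq:estimate}; it is finite. Fix $z\in D$, put $\rho:=(R-|z-z_0|)/2$, and define the holomorphic functions
\[
q_j(\zeta):=\sum_{\ell=0}^{r-1-j}\frac{\partial^\ell\bar\partial^j\beta(z)}{j!\,\ell!}\,\zeta^\ell\,h(z+\zeta),\qquad j=0,\dots,r-1.
\]
The numbers $q_j(0)$ are the entries of $W(z)h(z)$. By~\eqref{eq:taylor},
\[
\sum_{j=0}^{r-1}\bar\zeta^jq_j(\zeta)=(\beta h)(z+\zeta)-e(z,\zeta)h(z+\zeta).
\]
For $|\zeta|\le\rho$, the point $z+\zeta$ is at distance at least $\rho$ from the boundary of $D$, so $|h(z+\zeta)|\le M\rho^{-r-1}$. Hence
\[
\int_{|\zeta|<\rho}|e(z,\zeta)h(z+\zeta)|\le\pi\rho^2\cdot\eta(R)\rho^{r-1}\cdot M\rho^{-r-1}=\pi\eta(R)M.
\]
Since $\rho^{-j-2}\le\rho^{-r-1}$ for $j\le r-1$, Lemma~\ref{lem:poly} yields
\[
|h(z)|\le C'\rho^{-r-1}\big(\|\beta h\|_{\rL^1(D)}+\pi\eta(R)M\big),
\]
where $C'$ depends only on $r$ and the bound for $W^{-1}$. Multiply by $(2\rho)^{r+1}$ and take the supremum over $z$ to get
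\[
M\le2^{r+1}C'\big(\|\beta h\|_{\rL^1(D)}+\pi\eta(R)M\big).
\]
Once $2^{r+1}C'\pi\eta(R)\le1/2$, this gives~\eqref{eq:estimate} with $C=2^{r+2}C'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}}
The case $b\equiv0$ is trivial. Otherwise take $r$ and $V$ from Proposition~\ref{prop:wronskian}, and put $\beta:=[b_1,\dots,b_r]$. Choose a disk $D$ with $\overline D\subset V$ on which~\eqref{eq:estimate} holds.

Let $bP_k\to f$ in $\rL^1(\Delta)$, where the $P_k$ are columns of polynomials. On $V$ we have $bP_k=\beta h_k$ with $h_k$ holomorphic. Applying~\eqref{eq:estimate} to the differences $h_k-h_{k'}$ shows that $h_k$ converges locally uniformly on $D$ to a holomorphic function $h$. Thus $f=\beta h$ a.e.\ on $D$, which is the first assertion after padding $h$ with zeros. Lemma~\ref{lem:continuous} gives the second. \qed

\section{Reductions and Translations to Normal Forms}\label{sec:reduction}
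We first pass from $(A,B)$ to a scalar pair $(a,b)$ without losing regularity. We then treat the cases in which no change of variables to a normal form is available.

\subsection{Reduction on state space}

\begin{lemma}\label{lem:eigen}
Let $A$ be $\rC^k$ with $k\ge0$, or locally Lipschitz, on a nonempty open set $U$. There are a closed ball $K\subset U$, a scalar function $a$, and a nowhere vanishing row $v$, both defined near $K$ and of the same regularity as $A$, such that $vA=av$. If $A$ is real and $n$ is odd, then $a$ can be chosen real.
\end{lemma}

\begin{proof}
Choose $\sigma_0\in U$ where the number of distinct eigenvalues is largest. Take disjoint closed disks centered at the eigenvalues of $A(\sigma_0)$. By Rouch\'e's theorem, for $\sigma$ near $\sigma_0$ no eigenvalue of $A(\sigma)$ lies on their boundaries, and the total multiplicity in each disk is constant. By maximality, each disk contains just one distinct eigenvalue. Fix one disk, with boundary $\Gamma$ and multiplicity $\nu$. Its eigenvalue is
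\[
a(\sigma)=\frac1{2\pi\ri\,\nu}\oint_\Gamma\lambda\operatorname{tr}\big[(\lambda I-A(\sigma))^{-1}\big]\,\rd\lambda.
\]
This is a holomorphic function of the entries of $A(\sigma)$, so it has the regularity of $A$. If $A$ is real and $n$ is odd, choose a disk centered at a real eigenvalue. The disk is symmetric under conjugation, so its only eigenvalue is real.

Now move to a point of this neighborhood where the rank of $A-aI$ is largest. Near that point the rank is constant and less than $n$, and one fixed minor of that size does not vanish. Cramer's rule gives a left null vector $v$ with one entry equal to $1$, whose entries are rational functions of those of $A-aI$ with that minor as denominator. (If the rank is zero, take $v$ constant.) Any small closed ball $K$ about this point will do.
\end{proof}

\subsection{Degenerate eigenvalue branches}
For real-analytic $a$ with $\operatorname{rank}\mathrm Da<d$, Chen straightens the level sets of $a$ by the rank theorem and takes a function orthogonal to $b$ on each of them. We keep this idea of orthogonality on level sets, which also underlies the multiplicity theory in~\cite{AK}. The rank theorem is unavailable for Lipschitz maps, and we use a divergence-free vector field instead.

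\begin{proposition}\label{prop:degenerate}
Let $K\subset\R^d$ be a closed ball, and let $a:K\to\C$ be Lipschitz with $\operatorname{rank}\mathrm Da<d$ a.e. Then $\df_1(a,b)=\infty$ for every $m$ and every continuous $b:K\to\C^{1\times m}$.
\end{proposition}

\begin{proof}
Lipschitz functions are differentiable a.e.\ by Rademacher's theorem. In this proof, a \emph{test function} is a Lipschitz function with compact support in the interior of $K$.

\emph{Step 1: A vector field along the level sets.} Let $k<d$ be the largest rank that $\mathrm Da$ takes on a set of positive measure. After permuting coordinates, there are $a_1,\dots,a_k\in\{\operatorname{Re}a,\operatorname{Im}a\}$ such that $\det[\partial a_i/\partial\sigma_j]_{i,j\le k}\ne0$ on a set of positive measure. Define
\[
Yf:=\det\frac{\partial(a_1,\dots,a_k,f)}{\partial(\sigma_1,\dots,\sigma_{k+1})};
\]
for $k=0$ this means $Yf=\partial f/\partial\sigma_1$. Then $Y$ is a real vector field with bounded measurable coefficients, and the set $E:=\{\sigma\in K:Y(\sigma)\ne0\}$ has positive measure. Since $\operatorname{rank}\mathrm Da\le k$ a.e., we have $Ya=0$ a.e.

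For every test function $\phi$ we have $\int_KY\phi=0$. If $\phi$ and the $a_i$ are smooth, this is Stokes' theorem for the form
\[
\rd a_1\wedge\dots\wedge\rd a_k\wedge\rd\phi\wedge\rd\sigma_{k+2}\wedge\dots\wedge\rd\sigma_d,
\]
which has a compactly supported primitive. The general case follows by mollification, since the mollified gradients converge boundedly a.e. Apply this to the test function $F(a)\phi$, where $F$ is $\rC^1$ on $\R^2$. As $Y(F(a))=0$ a.e., we get
\begin{equation}\label{eq:invariant}
\int_KF(a)\,Y\phi=0.
\end{equation}
So the image under $a$ of the finite measure $(Y\phi)\,\rd\sigma$ is zero. Therefore~\eqref{eq:invariant} holds for all bounded Borel functions $F$.

\emph{Step 2: Independence over functions of $a$.} For each $\sigma\in E$, the vectors $e\in\R^d$ with $e\cdot Y(\sigma)=0$ form a null set. By Fubini's theorem, there is a linear function $s(\sigma)=e\cdot\sigma$ with $Ys\ne0$ a.e.\ on $E$. We claim that, for bounded Borel functions $c_0,\dots,c_N$ on $\C$,
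\begin{equation}\label{eq:independent}
\sum_{j=0}^Nc_j(a)s^j=0\ \text{ a.e.\ on }E\quad\Longrightarrow\quad c_0(a)=\dots=c_N(a)=0\ \text{ a.e.\ on }E.
\end{equation}
This is clear for $N=0$. Assume the relation on the left for some $N\ge1$, and let $\phi$ be a test function. Since $Y\phi=0$ a.e.\ outside $E$,
\[
0=\int_K\sum_{j=0}^Nc_j(a)s^j\,Y\phi
=\sum_{j=0}^N\int_Kc_j(a)\,Y(s^j\phi)-\int_K\phi\,(Ys)\sum_{j=1}^Njc_j(a)s^{j-1}.
\]
The first sum on the right vanishes by~\eqref{eq:invariant}. As $\phi$ is arbitrary and $Ys\ne0$ a.e.\ on $E$, it follows that $\sum_{j\ge1}jc_j(a)s^{j-1}=0$ a.e.\ on $E$. By induction, $c_1(a),\dots,c_N(a)$ vanish a.e.\ on $E$, and then so does $c_0(a)$.

\emph{Step 3: A bounded annihilator.} Let $\mu$ be the image under $a$ of Lebesgue measure on $K$. For $1\le i\le m$ and $0\le j\le m$, the image of $b_is^j\,\rd\sigma$ has a bounded Borel density $G_{ij}$ with respect to $\mu$. The matrix $G(z)$ has $m$ rows and $m+1$ columns, so its kernel contains a unit vector $(c_0(z),\dots,c_m(z))$. This vector can be chosen Borel in $z$: split $\C$ into finitely many Borel sets according to the rank of $G$ and its first nonzero minor of that size, and use Cramer's rule on each.

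The function $g:=\sum_{j=0}^mc_j(a)s^j$ is bounded. By~\eqref{eq:independent}, it does not vanish a.e. For all $i$ and all $\ell\ge0$,
\[
\int_Kg\,a^\ell b_i=\int_\C z^\ell\sum_{j=0}^mG_{ij}(z)c_j(z)\,\rd\mu(z)=0.
\]
Thus $\df_1(a,b)>0$, whatever $m$ and $b$ are.

Finally, suppose that $\df_1(a,b)$ is finite. Continuous functions are dense in $\rL^1(K)$, so finitely many of them span the quotient by $\cL^1(a,b)$. Appending them to $b$ gives a pair of defect zero, contrary to what we just proved.
\end{proof}

\subsection{A single input}

\begin{proposition}\label{prop:single}
Let $K\subset\R^2$ be a closed disk, $a:K\to\C$ Lipschitz, and $b:K\to\C$ continuous. Then $\df_1(a,b)=\infty$.
\end{proposition}

\begin{proof}
The case $b\equiv0$ is trivial. Otherwise, by Lemma~\ref{lem:compare}, we may shrink $K$ so that $|b|\ge c>0$. By Proposition~\ref{prop:degenerate}, we may then assume that $a$ has an invertible derivative at an interior point $\sigma_0$. The image of a small circle about $\sigma_0$ has winding number $\pm1$ about $a(\sigma_0)$, and hence about all nearby points. So $a(K)$ contains an open disk $D$ centered at $a(\sigma_0)$.

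Let $L$ be a Lipschitz constant of $a$. For a polynomial $P$, the area formula~\cite[Sec.~3.3]{EG} gives
\[
\int_D|P|\le\int_\C|P(z)|\,\#a^{-1}(z)=\int_K|P(a)|\,|\det\mathrm Da|\le\frac{L^2}{c}\,\|bP(a)\|_{\rL^1(K)}.
\]
If $bP_k(a)\to f$ in $\rL^1(K)$, then $P_k$ is Cauchy in $\rL^1(D)$. By the mean value property, it converges locally uniformly on $D$ to a holomorphic function $h$. Hence $f=b\,h(a)$ a.e.\ on the nonempty open set $a^{-1}(D)\cap\operatorname{int}K$, and Lemma~\ref{lem:continuous} applies.
\end{proof}

\subsection{Translation to the normal form}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$, $a$, and $v$ from Lemma~\ref{lem:eigen}, with $a$ real if $\F=\R$ and $n$ is odd. Put $b:=vB$. By Lemma~\ref{lem:compare}, it suffices to prove that $\df_1(a,b)=\infty$ over $K$. Under either hypothesis, $a$ is Lipschitz on $K$.

Suppose that the type is rigid. If $d\ge3$ or $a$ is real, then $\operatorname{rank}\mathrm Da<d$ a.e., and Proposition~\ref{prop:degenerate} applies. The only other possibility is $d=2$ and $m=1$, which is covered by Proposition~\ref{prop:single}.

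Suppose that the type is flexible. Then $d=2$, and $a$ and $b$ are $\rC^{m-1}$ with $m-1\ge1$. If $\det\mathrm Da$ vanishes throughout the interior of $K$, Proposition~\ref{prop:degenerate} applies again. Otherwise, the inverse function theorem gives a $\rC^{m-1}$ local inverse $\varphi$ of $a$, defined near a closed disk $\Delta$, with $\varphi(\Delta)\subset K$. It is bi-Lipschitz on $\Delta$, and $a\circ\varphi=\omega$. By Lemma~\ref{lem:compare} and Theorem~\ref{thm:normal},
\[
\df_1(a,b)\ge\df_1(\omega,b\circ\varphi)=\infty.\qedhere
\]
\end{proof}

\subsection{Uniform controllability of rigid types}\label{ssec:uniform}
The last obstruction that we need is topological and goes back to~\cite{SH,DS}. We include a proof that assumes only continuity.

\begin{proposition}\label{prop:uniform}
No pair of rigid type is uniformly controllable.
\end{proposition}

\begin{proof}
Suppose otherwise. Lemma~\ref{lem:eigen} with $k=0$ and Lemma~\ref{lem:compare} give a uniformly controllable scalar pair $(a,b)$ on a closed ball $K\subset\R^d$, with $a$ real if $\F=\R$ and $n$ is odd. On a level set of $a$, each element of $\cL^\infty(a,b)$ is a linear combination of $b_1,\dots,b_m$. So each level set has at most $m$ points.

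A continuous map with finite fibers from a compact metric space into $\R^\ell$ exists only if that space has topological dimension at most $\ell$~\cite[Theorem VI\,7]{HW}. Hence $d=2$ and $a$ is not real. Since the type is rigid, $m=1$. Then $a$ is injective, and $b$ has no zero. By invariance of domain, $a(\operatorname{int}K)$ is open. For every $f\in\cL^\infty(a,b)$, the function $(f/b)\circ a^{-1}$ is a uniform limit of polynomials, so it is holomorphic on that open set. This fails for $f=b\bar a$.
\end{proof}

\section{Controllable Ensembles below the Threshold}\label{sec:examples}
We construct two scalar systems by Baire category arguments and then pass to arbitrary state dimension.

\subsection{Normal forms with a discontinuous last derivative}
Let $\mathcal W$ be the set of bounded functions $w:[0,1]\to\R$ that vanish on a dense set and are the derivative of an everywhere differentiable function. The idea of applying Baire's theorem in this space is due to Weil~\cite{Weil}. We need three properties of $\mathcal W$.

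\begin{lemma}\label{lem:weil}
The following hold.
\begin{enumerate}
\item $\mathcal W$ is a Banach space under the supremum norm. For $w\in\mathcal W$ and $\gamma>0$, every open subinterval of $[0,1]$ contains an open interval on which $|w|<\gamma$.
\item If $w\in\mathcal W$ and $\chi$ is smooth and real, then $\chi w\in\mathcal W$.
\item For every open interval $I\subset[0,1]$ there is a nonnegative $\kappa\in\mathcal W$ with compact support in $I$ and $\int\kappa=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A derivative is a pointwise limit of continuous functions. Hence its zero set is a $G_\delta$ and its points of continuity are dense. Countably many elements of $\mathcal W$ therefore have a dense set of common zeros. Linear combinations and uniform limits of derivatives are derivatives, so $\mathcal W$ is a Banach space. Each $w\in\mathcal W$ vanishes at its points of continuity, which gives the rest of item~1.

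If $w=G'$, then $\chi w=(\chi G)'-\chi'G$, and the continuous function $\chi'G$ is a derivative. This proves item~2.

Pompeiu~\cite{Pom} constructed a strictly increasing, everywhere differentiable function on an interval whose derivative is bounded and vanishes on a dense set. Rescale the interval to $[0,1]$. The derivative then belongs to $\mathcal W$, is nonnegative, and has positive integral over every subinterval. Multiplying it by a suitable smooth bump function gives item~3.
\end{proof}

Fix $m\ge2$, let $Q:=[0,1]^2\subset\C$, and write $s=\operatorname{Re}z$. We regard functions of $s\in[0,1]$ as functions on $Q$. Put $(Jw)(s):=\int_0^sw$, and define
\[
b_w:=\big[\,1,\ s,\ \dots,\ s^{m-2},\ J^{m-1}w\,\big],\qquad\cL_w:=\cL^\infty(\omega,b_w).
\]
A primitive of $w\in\mathcal W$ is Lipschitz, so it equals $Jw$ up to a constant. Thus $b_w$ is differentiable $m-1$ times everywhere, with bounded derivatives.

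The key observation is that an interval on which $w$ vanishes allows us to cut $w$ in two.

\begin{lemma}\label{lem:cut}
If $w\in\mathcal W$ vanishes on $[t,t']$, where $0<t<t'<1$, then $J^{m-1}(w\mathbf 1_{[t,1]})\in\cL_w$.
\end{lemma}

\begin{proof}
The function $f_+:=J^{m-1}(w\mathbf 1_{[t,1]})$ vanishes on $[0,t']$. On $[t,1]$, the difference $J^{m-1}w-f_+$ coincides with a polynomial $T(s)$ of degree at most $m-2$. So $f:=J^{m-1}w-T$ is a linear combination of the entries of $b_w$, and $f=f_+$ on $[t,1]$.

By Runge's theorem, there are polynomials $P_k(z)$ that converge uniformly to $0$ on $[0,t]\times[0,1]$ and to $1$ on $[t',1]\times[0,1]$. On the strip between these rectangles, both $f$ and $f_+$ vanish. Hence $P_kf\to f_+$ uniformly on $Q$.
\end{proof}

\begin{proposition}\label{prop:flexible}
For a residual set of $w\in\mathcal W$, the pair $(\omega,b_w)$ is uniformly controllable over $Q$.
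\end{proposition}

\begin{proof}
For a real continuous function $\psi$ on $[0,1]$ and $\epsilon>0$, let
\[
\mathcal G(\psi,\epsilon):=\{w\in\mathcal W:\operatorname{dist}(J^{m-1}\psi,\cL_w)<\epsilon\}.
\]
This set is open, since for each fixed column $P$ of polynomials the map $w\mapsto b_wP$ is continuous into $\rC^0(Q,\C)$.

To prove that it is dense, fix $w\in\mathcal W$ and $\gamma>0$. Divide $[0,1]$ into equal intervals $I_1,\dots,I_N$, where $2\|\psi\|_\infty/N<\epsilon$. In the interior of each $I_j$, choose an open interval on which $|w|<\gamma$, and inside it a closed interval $[t_j,t_j']$ with $t_j<t_j'$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ outside the open intervals and to $0$ on the closed ones. Take $\kappa_j$ from Lemma~\ref{lem:weil} with compact support in $(t_j,t_j')$, and set
\[
\tilde w:=\chi w+\tau\sum_{j=1}^N\kappa_j\in\mathcal W.
\]
For small $\tau>0$ we have $\|\tilde w-w\|_\infty<2\gamma$.

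On $[t_j,t_j']$ we have $\tilde w=\tau\kappa_j$, which vanishes on an interval at each end. Apply Lemma~\ref{lem:cut} to these two intervals and subtract. This gives $J^{m-1}\kappa_j\in\cL_{\tilde w}$. Hence $J^{m-1}\tilde\psi\in\cL_{\tilde w}$, where
\[
\tilde\psi:=\sum_{j=1}^N\Big(\int_{I_j}\psi\Big)\kappa_j.
\]
The function $J(\psi-\tilde\psi)$ vanishes at the endpoints of every $I_j$, so it is bounded by $2\|\psi\|_\infty/N<\epsilon$. Since $J$ does not increase the supremum norm, $\|J^{m-1}(\psi-\tilde\psi)\|_\infty<\epsilon$. Thus $\tilde w\in\mathcal G(\psi,\epsilon)$, which proves density.

Let $w$ belong to all the sets $\mathcal G(s^k,1/\ell)$, for $k\ge0$ and $\ell\ge1$. Then $\cL_w$ contains every power of $s$. It is also invariant under multiplication by $z$. Since $\bar z=2s-z$, it contains all polynomials in $z$ and $\bar z$, and these are dense in $\rC^0(Q,\C)$.
\end{proof}

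\subsection{H\"older drifts in any dimension}
The next construction is a variant of the familiar category argument showing that a typical continuous function is injective outside a null set.

\begin{proposition}\label{prop:holder}
There is a function $a:[0,1]^d\to\R$, H\"older continuous of every exponent $\alpha<1$, such that $(a,1)$ is $\rL^p$-controllable for all $1\le p<\infty$.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the closure of the real Lipschitz functions in the Fr\'echet space $\bigcap_{\alpha<1}\rC^{0,\alpha}([0,1]^d)$. It is completely metrizable. The $\alpha$-H\"older seminorm of a Lipschitz function $g$ is at most $(2\|g\|_\infty)^{1-\alpha}\operatorname{Lip}(g)^\alpha$. Hence uniform convergence with bounded Lipschitz constants implies convergence in $\mathcal H$.

Fix a real continuous function $f$, an integer $p\ge1$, and $\epsilon>0$. Let $\mathcal G$ be the set of $a\in\mathcal H$ such that $\|P(a)-f\|_{\rL^p}<\epsilon$ for some real polynomial $P$. This set is open. To show that it is dense, it suffices to approximate a Lipschitz function $a$ by elements of $\mathcal G$.

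Choose $\theta\in(0,1)$ with $2\|f\|_\infty(d\theta)^{1/p}<\epsilon$. Let $\psi_N:[0,1]\to[0,1]$ be the continuous function that equals $j/N$ on $[j/N,(j+1-\theta)/N]$ for $0\le j<N$, is affine on the remaining intervals, and has $\psi_N(1)=1$. It is $(1/\theta)$-Lipschitz and within $1/N$ of the identity. Let $\Psi_N$ apply $\psi_N$ to each coordinate. By avoiding finitely many affine hyperplanes, choose a linear function $\lambda_N$ of norm at most $1/N$ such that $a+\lambda_N$ is injective on the grid $\{0,1/N,\dots,1\}^d$. Then
\[
a_N:=(a+\lambda_N)\circ\Psi_N\longrightarrow a\quad\text{in }\mathcal H.
\]

The function $a_N$ takes distinct constant values on $N^d$ cubes of side $(1-\theta)/N$. The complement of these cubes has measure at most $d\theta$. Choose a continuous $F_N:\R\to\R$, bounded by $\|f\|_\infty$, that sends the value of $a_N$ on each cube to the value of $f$ at the center of that cube. By uniform continuity of $f$,
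\[
\limsup_{N\to\infty}\|F_N(a_N)-f\|_{\rL^p}\le2\|f\|_\infty(d\theta)^{1/p}<\epsilon.
\]
Approximating $F_N$ by polynomials on the range of $a_N$ shows that $a_N\in\mathcal G$ for large $N$.

By Baire's theorem, some $a$ lies in $\mathcal G$ for all polynomials $f$ with rational coefficients, all integers $p\ge1$, and all rational $\epsilon>0$. Then $\df_p(a,1)=0$ for integer $p$, and Lemma~\ref{lem:compare} covers the other finite $p$.
\end{proof}

\subsection{Arbitrary state dimension}
We now connect copies of the scalar systems in parallel, with disjoint spectra, as in~\cite{DS}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
After an affine change of variables, $\Sigma\subset(0,1)^d$. By Lemma~\ref{lem:compare}, it suffices to construct the pairs over $[0,1]^d$, and in item~1 to treat $p=\infty$.

\emph{Item 1.} Let $N:=n$ if $\F=\C$. If $\F=\R$, let $N:=n/2$ and identify $\R^n$ with $\C^N$. Take $w$ from Proposition~\ref{prop:flexible}, and consider
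\begin{equation}\label{eq:parallel}
\dot x_\ell(t,z)=(z+2\ri\ell)\,x_\ell(t,z)+b_w(z)u(t),\qquad\ell=1,\dots,N,\quad u(t)\in\F^m.
\end{equation}
This system has the required type and regularity. For either field, its controllable subspace contains the profile $\big(b_w(z)P(z+2\ri\ell)\big)_{\ell=1}^N$ whenever $P$ is a column of polynomials with real coefficients.

Given continuous targets $f_1,\dots,f_N$, choose columns $P_\ell$ of complex polynomials with $b_wP_\ell$ uniformly close to $f_\ell$. The squares $Q+2\ri\ell$ and their mirror images in the real axis are pairwise disjoint. Define $H(z):=P_\ell(z-2\ri\ell)$ near $Q+2\ri\ell$, and $H(z):=\overline{H(\bar z)}$ near the mirror images. By Runge's theorem, $H$ is a uniform limit on these $2N$ squares of columns $P$ of polynomials. Replacing $P(z)$ by $\frac12\big(P(z)+\overline{P(\bar z)}\big)$ makes the coefficients real and does not increase the error. So~\eqref{eq:parallel} is uniformly controllable.

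\emph{Item 2.} Take $a$ from Proposition~\ref{prop:holder} and $c>2\|a\|_\infty$. Put $A:=\operatorname{diag}(a+c,\dots,a+nc)$. Let the first column of $B$ consist of ones, and let the other columns be zero. The diagonal entries of $A$ have disjoint compact ranges in $\R$. Given real polynomials $P_1,\dots,P_n$, Weierstrass' theorem therefore gives one real polynomial $P$ with $P(a+\ell c)$ uniformly close to $P_\ell(a)$ for every $\ell$. Hence the real pair $(A,B)$ has defect zero for all finite $p$, over either field.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The pair in item~1 of Theorem~\ref{thm:sharp} is of class $\rC^{m-2,1}$, so (a) is sufficient. Item~2 shows that (b) is sufficient.

Suppose that neither condition holds. If the type is flexible, then $k\ge m-1$, and item~1 of Theorem~\ref{thm:main} applies. If the type is rigid and $p=\infty$, Proposition~\ref{prop:uniform} applies. If the type is rigid and $p<\infty$, then $k\ge1$ or $\alpha=1$. In that case $A$ is Lipschitz on a ball in $\Sigma$, and item~2 of Theorem~\ref{thm:main} applies.
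\end{proof}

\section{Conclusions}
Over a compact set with nonempty interior in $\R^d$, $d\ge2$, the obstruction found in~\cite{Chen} holds for every $1\le p\le\infty$ and needs only finitely many derivatives. For flexible types it holds with $m-1$ continuous derivatives and can fail with $m-1$ bounded ones. For rigid types it holds once $A$ is Lipschitz. Below that regularity, rigid types admit $\rL^p$-controllable H\"older systems for all finite $p$, but no uniformly controllable ones. The controllable examples come from category arguments, and the proofs give no bound on the size of the inputs needed to reach a given accuracy.

\end{document}
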